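\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,amsthm,amsmath,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\title{A Note on Elementary Constructions of Small\\ Percolating Sets on Hypercubes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the B\'erczi--Wagner upper bound for percolating sets in the hypercube. It needs no covering theorem, because the required double covering is already present in the given Steiner system. A separate elementary argument removes the Steiner system hypothesis and attains the optimal second order term.
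\end{abstract}

\section{Introduction}

Bootstrap percolation goes back to a 1979 paper of Chalupa, Leath and Reich~\cite{CLR} on disordered magnets. Some vertices of a graph $G$ are declared infected, and the infection then passes to every vertex that has $r$ or more infected neighbors. We write $m(G,r)$ for the least number of vertices from which the infection reaches all of $G$.

Our graph is the hypercube $Q_d$. Its vertices are the subsets of $[d]=\{1,\dots,d\}$, and two sets are adjacent if one is obtained from the other by adding an element. Throughout, $r$ is fixed, $d\to\infty$, and implied constants depend only on $r$. Work on $m(Q_d,r)$ was guided by the following prediction.

\begin{conjecture}[Balogh--Bollob\'as \cite{BB}]
For every fixed $r$,
\[
m(Q_d,r)=\frac{1+o(1)}{r}\binom{d}{r-1}.
\]
\end{conjecture}

For the upper bound, Balogh, Bollob\'as and Morris~\cite{BBM} infect all $(r-2)$-sets, together with a family of $r$-sets covering all $(r-1)$-sets. R\"odl's theorem~\cite{Rodl} provides such a family of asymptotically optimal size. The most economical choice, when it exists, is a \emph{Steiner system} $S(r-1,r,d)$: a family of $r$-subsets of $[d]$, called \emph{blocks}, such that each $(r-1)$-set lies in exactly one block. The conjecture was settled by the following lower bound.

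\begin{theorem}[Morrison--Noel \cite{MN}]\label{thm:MN}
If $d\ge r\ge 1$, then
\[
m(Q_d,r)\ge 2^{r-1}+\sum_{j=1}^{r-1}\binom{d-j-1}{r-j}\frac{j2^{j-1}}{r}.
\]
\end{theorem}

For $r\ge3$, the terms $j=1,2$ show that
\begin{equation}\label{eq:lower}
m(Q_d,r)\ge \frac1r\binom{d}{r-1}+\frac2r\binom{d}{r-2}-O(d^{r-3}).
\end{equation}
This is known to be sharp for $r=3$, by Morrison and Noel~\cite{MN}, and for $r=4$, by computer-assisted constructions of Noel~\cite{Noel}. For general $r$, the main theorem of B\'erczi and Wagner~\cite[Proposition~2.1]{BW} states that if an $S(r-1,r,d)$ exists, then
\begin{equation}\label{eq:BW}
m(Q_d,r)\le \frac1r\binom{d}{r-1}+\left(\frac{2}{r-1}+o(1)\right)\binom{d}{r-2}.
\end{equation}
They infect the blocks, all $(r-3)$-sets, and a nearly optimal family of $(r-1)$-sets covering each $(r-2)$-set at least twice. The existence of this double covering is the substantial step, and both \cite{BW} and the later account in \cite[Construction~1.10]{Noel} take it from R\"odl's theorem, which is proved by the semi-random method. One could turn instead to the older work of Kuzyurin~\cite{Kuz} on covering $(k-1)$-sets by $k$-sets, or complete the modular packings of Graham and Sloane~\cite{GS} to a covering. Each of these routes builds a second, approximate design from scratch.

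In this note we show that this step can be skipped. Deleting the point $1$ from the blocks that contain it, and likewise the point $2$, already gives the sets that are needed. The resulting proof of \eqref{eq:BW} is contained in Section~\ref{sec:short} and quotes no other result. The rest of the note is independent of that proof, and shows that \eqref{eq:lower} is sharp for every $r\ge3$.

\section{The main results}

For a set $\F$ of vertices, let $[\F]$ be the smallest set of vertices that contains $\F$ and contains every vertex with at least $r$ neighbors in $[\F]$. These are the vertices that are eventually infected, and we call them \emph{infected} for short. We say that $\F$ \emph{percolates with threshold $r$} if all vertices are infected.

\subsection{A short proof of the B\'erczi--Wagner bound}\label{sec:short}

\begin{proposition}\label{prop:main}
Let $d\ge r\ge 2$, and suppose that a Steiner system $S(r-1,r,d)$ exists. Then
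\begin{align*}
m(Q_d,r)&\le \frac1r\binom{d}{r-1}+\frac{2}{r-1}\binom{d-1}{r-2}+O(d^{r-3})\\
&=\frac{d^{r-1}}{r!}+\frac{d^{r-2}\left(6-r+\frac{4}{r-1}\right)}{2r(r-2)!}+O(d^{r-3}).
\end{align*}
\end{proposition}

In particular \eqref{eq:BW} holds, with $O(1/d)$ in place of $o(1)$.

\begin{proof}
Let $\cS$ be the Steiner system, and put $\F=\cS\cup\cS_1\cup\cS_2\cup\cT$, where
\[
\cS_i=\{B\setminus\{i\}: i\in B\in\cS\},\qquad
\cT=\{A\subseteq[d]: |A\setminus\{1,2\}|\le r-3\}.
\]
A block contains $r$ sets of size $r-1$, and each point of the block lies in $r-1$ of them. Hence $|\cS|=\frac1r\binom{d}{r-1}$ and $|\cS_i|=\frac1{r-1}\binom{d-1}{r-2}$. As $|\cT|=O(d^{r-3})$, it remains to show that $\F$ percolates.

Suppose not, and let $A$ be an uninfected set of least size. Its $|A|$ lower neighbors are infected, so $|A|\le r-1$. If $|A|=r-1$, then the block containing $A$ is an $r$-th infected neighbor, which is impossible. Since $A\notin\cT$, it follows that $|A|=r-2$ and $1,2\notin A$.

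Let $A\cup\{1,x\}$ and $A\cup\{2,y\}$ be the blocks containing $A\cup\{1\}$ and $A\cup\{2\}$. Then $x\ne y$, since otherwise $A\cup\{x\}$ would lie in two blocks. So $A\cup\{x\}\in\cS_1$ and $A\cup\{y\}\in\cS_2$ are two more infected neighbors of $A$. This makes $r$ in all, a contradiction.
\end{proof}

The plan of giving each $(r-1)$-set one infected upper neighbor, and each $(r-2)$-set two, is due to B\'erczi and Wagner. The families $\cS_1$ and $\cS_2$ are the classical \emph{derived designs} of $\cS$. What we add is the observation that the Steiner property makes these two families disjoint and of the right size. Together they cover twice every $(r-2)$-set avoiding $1$ and $2$, and the remaining $(r-2)$-sets are few enough to be infected at the start.

\subsection{A construction for every dimension}

At the price of a somewhat longer argument, we can drop the hypothesis on $d$ and replace $\frac2{r-1}$ by the best possible constant $\frac2r$.

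\begin{theorem}\label{thm:all}
For every fixed $r\ge3$ and all $d\ge r$,
\[
m(Q_d,r)=\frac1r\binom{d}{r-1}+\frac2r\binom{d}{r-2}+O(d^{r-3}).
\]
\end{theorem}

The lower bound is \eqref{eq:lower}. The upper bound is proved in the next section, again without quoting any result. The cases $r=3$ and $r=4$ are in \cite{MN} and \cite{Noel}, and we do not know of an earlier proof for $r\ge5$.

We cut the cube into subcubes and place percolating sets for various thresholds inside them. This method is due to Morrison and Noel~\cite[Section~5]{MN}, whose construction includes the case $r=3$ of Lemma~\ref{lem:rec} below. Noel~\cite[Section~2]{Noel} developed it into a general framework and found placements for $r\le4$ by computer search. The new ingredient here is an efficient placement that works for all $r$.

\section{Details of the recursive construction}

\begin{lemma}\label{lem:rec}
For all $d,r\ge1$,
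\[
m(Q_{d+r},r)\le\sum_{j=0}^{r-1}\binom{r-1}{j}\,m(Q_d,r-j).
\]
\end{lemma}

\begin{proof}
For $0\le s\le r$, fix a smallest set $P_s$ that percolates in $Q_d$ with threshold $s$, so that $P_0=\emptyset$. View $Q_{d+r}$ as $2^r$ copies of $Q_d$ indexed by the vertices of $Q_r$. Call two copies \emph{joined} if their indices are adjacent, in which case their corresponding vertices are adjacent. For $Y\subseteq[r-1]$, one of the indices $Y$ and $Y\cup\{r\}$ has even size and the other has odd size. Call the respective copies $E_Y$ and $O_Y$. Then $E_Y$ is joined to $O_Z$ exactly when $|Y\triangle Z|\le1$.

In each $E_Y$ infect the set $P_{r-|Y|}$. This uses the stated number of vertices. We show by induction on $j=|Y|$ that $E_Y$ and $O_Y$ become fully infected.

By induction, $E_Y$ is joined to $j$ fully infected copies $O_Z$ with $Z\subsetneq Y$. Its vertices therefore need only $r-j$ infected neighbors inside $E_Y$, and so $P_{r-j}$ infects all of $E_Y$.

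Now $O_Y$ is joined to $j+1$ fully infected copies $E_Z$ with $Z\subseteq Y$. It is also joined to $r-j-1$ copies $E_Z$ with $|Z|=j+1$, and $P_{r-j-1}$ is infected in each of these. Thus every vertex of $P_{r-j-1}$ in $O_Y$ has $r$ infected neighbors and becomes infected. The vertices of $O_Y$ need only $r-j-1$ infected neighbors inside $O_Y$, so this set infects all of $O_Y$.
\end{proof}

To start the recursion we use the familiar device of zero-sum triples (compare~\cite{GS}). The exact value of $m(Q_d,3)$ is in~\cite{MN}, but the following estimate is enough and is quick to prove.

\begin{lemma}\label{lem:three}
If $d$ is odd, then $m(Q_d,3)\le \frac{d(d+3)}{6}+2$.
\end{lemma}

\begin{proof}
Identify $[d]$ with $\mathbb{Z}_d$. Let $\F$ consist of $\emptyset$ and all sets $\{x,y,z\}$ with $x+y+z=0$, where $x,y,z$ need not be distinct. Among the $d^2$ ordered solutions, each of $x=y$, $y=z$ and $z=x$ holds for $d$, and $x=y=z$ holds for at most three. So at least $3d-6$ solutions have a repeated entry, and $\F$ has at most $(d^2-3d+6)/6$ members of size three. Its other members are $\emptyset$ and the at most $d$ sets $\{x,-2x\}$. Hence $|\F|\le \frac{d(d+3)}6+2$.

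Suppose that $\F$ does not percolate with threshold $3$, and let $A$ be an uninfected set of least size. Its lower neighbors are infected and $A\notin\F$, so $|A|\in\{1,2\}$. If $A=\{x,y\}$, then $\{x,y,-x-y\}\in\F$ differs from $A$ and is a third infected neighbor. If $A=\{x\}$, then $3x\ne0$ because $A\notin\F$. Thus $x$, $-2x$ and $-x/2$ are distinct, and $A$ has the three neighbors $\emptyset$, $\{x,-2x\}$ and $\{x,-x/2\}$ in $\F$. Both cases are impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
For $d,r\ge1$ put
\[
e_r(d)=r\,m(Q_d,r)-\binom{d+2}{r-1}.
\]
For $r\ge3$ we have $\binom{d+2}{r-1}=\binom{d}{r-1}+2\binom{d}{r-2}+\binom{d}{r-3}$, so it suffices to prove that $e_r(d)\le O(d^{r-3})$. Multiply the inequality of Lemma~\ref{lem:rec} by $r$, and use the identities
\[
r\binom{r-1}{j}=(r-j)\binom rj,\qquad
\sum_{j=0}^{r-1}\binom rj\binom{d+2}{r-1-j}=\binom{d+r+2}{r-1}.
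\]
This gives
\begin{equation}\label{eq:excess}
e_r(d+r)\le e_r(d)+\sum_{j=1}^{r-1}\binom rj e_{r-j}(d).
\end{equation}

Since $Q_d$ is connected, $e_1(d)=0$. Then \eqref{eq:excess} gives $e_2(d+2)\le e_2(d)$, so $e_2$ is bounded above. For odd $d$, Lemma~\ref{lem:three} gives $e_3(d)\le5$, and \eqref{eq:excess} gives $e_3(d+3)\le 5+3e_2(d)$. Hence $e_3$ is bounded above in both parities, which is the claim for $r=3$.

Let $r\ge4$. By induction on $r$, each term of the sum in \eqref{eq:excess} is at most $O(d^{r-4})$, so $e_r(d+r)\le e_r(d)+O(d^{r-4})$. Summing this along each residue class modulo $r$ yields $e_r(d)\le O(d^{r-3})$.
\end{proof}

\end{document}
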